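# The Degree of Polynomial Approximation under Conic Shape Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform approximation of a curve $F$ on an interval by polynomials of degree $n$, when the $q$-th derivatives ($q=1,2$) of both must lie in a proper convex cone $K$. If $F^{(q)}$ has Hölder smoothness $s$, the unconstrained worst-case error has order $n^{-s-q}$. For $s>2$ we show that this order survives the constraint if and only if $K$ is polyhedral. For every non-polyhedral symmetric cone, including the semidefinite and second order cones, we find the exact exponent for all $s>0$. It is independent of the cone, and equals $s+2q/s$ when $s\ge 2q$. For semialgebraic cones, and so for the proper sum of squares cones of arbitrary algebras, the exponent is at least $s+q/(s+1)$ when $s\geq 1$. The term $q/(s+1)$ is asymptotically best possible for semialgebraic cones as $s\to\infty$. For general cones and $s\ge q+2$, the exponent can be as small as $s$.

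## 1 Introduction

Papp, Collado and Alizadeh [17] showed that the sums of squares (SOS) of any finite dimensional algebra form a linear image of a semidefinite cone. Their purpose was shape constrained approximation and estimation, where a linear transform of an unknown function must take values in a convex cone $K$. Related models, and algorithms for solving them, appear in [12, 13, 16]. The report [17] closes by asking how well such models perform. A basic part of that question is how much accuracy is lost by insisting that the approximant satisfy the constraint exactly. Two typical constraints are the following.

1. (Monotone and convex matrix functions.) A Gramian or an accumulated covariance is a symmetric matrix function with $F'(t)\succcurlyeq 0$. Convexity in the same order means $F''(t)\succcurlyeq0$.

2. (Constrained acceleration.) Friction and thrust pointing conditions on a trajectory $(z,x)$ have the form $\|x''(t)\|_2\le z''(t)$, a second order cone constraint. The curvature bound of [17] has a constant on the right-hand side.

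For these cones the polynomials obeying the constraint on an interval have an exact weighted SOS description [3, 16]. The error of the semidefinite model is therefore the error of best constrained approximation.

The scalar problem is well understood. Suppose $F^{(q)}\geq 0$ has smoothness $s$. Shisha [19] obtained the order $n^{-s}$ by approximating $F^{(q)}$ and adding a constant, and this argument works for every proper cone. The full Jackson order $n^{-s-q}$ was proved by DeVore [4] for $q=1$, and it also holds for $q=2$; see the survey [14]. Scalar convex functions of several variables are treated in [2, 20]. We know of no earlier determination of the order for curves constrained by a non-polyhedral cone.

In this paper we show that the scalar theory is not a reliable guide to conic constraints. For one variable and $q\in\{1,2\}$, the worst-case error is as follows.

| Proper cone $K$ | Smoothness | Error |
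|---|---|---|
| polyhedral | $s>0$ | of order $n^{-s-q}$ |
| any other | $s>2$ | not $O(n^{-s-q})$ |
| symmetric, not polyhedral | $s\ge 2q$ | $n^{-s-2q/s+o(1)}$ |
| semialgebraic | $s\ge1$ | at most $n^{-s-q/(s+1)+o(1)}$ |
| a cone in $\mathbb R^5$, depending on $s$ | $s\ge q+2$ | of order $n^{-s}$ |

Section 2 treats symmetric cones for all $s>0$, Section 3 semialgebraic cones, and Section 4 polyhedral cones. In Section 4 we also show that for $s\ge2$ a *constant* bound on $\|F^{(q)}\|_2$ costs nothing.

The upper bounds of Sections 2 and 3 use duality to replace uniform approximation by a single linear inequality on each short interval. They also draw on two known ideas. One is localization followed by successive completion of squares, as in Fefferman and Phong [8] and Korobenko and Sawyer [15]. The other is the Yomdin–Gromov principle that bounded semialgebraic functions have controlled derivatives away from a few points [9].

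## 2 The Exact Exponent for Symmetric Cones

Throughout, $K$ is a proper (closed, convex, pointed, full-dimensional) cone in a Euclidean space, and $e$ is an interior point of $K$. We write $x\preccurlyeq y$ if $y-x\in K$. We fix $q\in\{1,2\}$ and $s>0$, and put $r=s+q$. The space $C^s$ consists of the functions whose derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s+1-\lceil s\rceil$. Taylor polynomials of such functions have degree $\lceil s\rceil-1$. Define

$$E_n(K)=\sup_F\ \inf_G\ \max_{[-1,1]}|F-G|.$$

Here $F$ ranges over the functions with $\|F^{(q)}\|_{C^s}\le1$, and $G$ over the polynomials of degree at most $n$. Both $F^{(q)}$ and $G^{(q)}$ must be $K$-valued on $[-1,1]$.

We always take $n$ large. The constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on $K,q,s$ and on the parameter $\delta$ below.

For every $K$ we have
$$n^{-r}\lesssim E_n(K)\lesssim n^{-s}.\tag{1}$$
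For the upper bound, approximate $F^{(q)}$ by Jackson's theorem and add $Cn^{-s}e$. For the lower bound, apply the alternation argument to $F=(Ct^q+n^{-r}\cos 4nt)e$.

Our main theorem concerns symmetric cones, that is, cones of squares of Euclidean Jordan algebras.

**Theorem 1.** *Let $K$ be a symmetric cone that is not polyhedral, and let*
$$\gamma=\begin{cases}q,&0<s\le2,\\ q+1-s/2,&2\le s\le 2q,\\ 2q/s,&s\ge2q.\end{cases}$$
*Then $n^{-s-\gamma}\lesssim E_n(K)\lesssim n^{-s-\gamma+\delta}$ for every $\delta>0$.*

For instance, convex matrix functions of class $C^6$ have exponent $5$ rather than $6$, already for $2\times2$ matrices. The proof occupies the rest of this section.

### 2.1 The lower bound

The obstruction is a narrow spike. The cone forces a nonnegative polynomial to reach the height of the spike, and the polynomial then has too large an integral.

Let $\theta\in(0,1/2)$ be a small absolute constant, let $w=\theta/n$ and $1/n\le L\le1$, and put
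$$v(t)=(L/w)^2\bigl(1-\cos(t/L)\bigr),\qquad b=\frac1{1+v}.$$
Let $t_j=2\pi jL$ be the zeros of $v$ in $[-1/2,1/2]$. Their number is of order $1/L$. Since $|v^{(i)}|\lesssim w^{-i}(1+v)$, we have $|b^{(i)}|\lesssim w^{-i}$. On $[-1,1]$ it follows that
$$\|w^sb\|_{C^s}\lesssim1,\qquad \|w^sv\|_{C^s}\lesssim (w/L)^{s-2}.\tag{2}$$
Moreover, $\int_{-1}^1b$ is at most an absolute constant times $w/L$.

**Lemma 2.** *Let $Y\colon[-1,1]\to K$ satisfy $\|Y\|_{C^s}\lesssim1$. Suppose that $a,a_j\in K^*$ satisfy $|a|\lesssim 1$ and*
$$|a_j-a|\le\nu,\qquad \langle a,Y\rangle\le2w^sb,\qquad \langle a-a_j,Y(t_j)\rangle\ge w^s .$$
*If $\nu$ is sufficiently small, then $E_n(K)\gtrsim\min\{n^{-r}/\nu,\ n^{-s-1}/L\}$.*

*Proof.* Let $F^{(q)}=Y$, and let $G$ be an admissible polynomial with error $\eta$. Simultaneous approximation and Bernstein's inequality [5] give
$$|G^{(q)}-Y|\lesssim n^q\eta+n^{-s}\quad\text{on }[-1/2,1/2].$$
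Suppose $\eta\le cn^{-r}/\nu$, with $c$ and $\nu$ small. The polynomial $g=\langle a,G^{(q)}\rangle$ is nonnegative on $[-1,1]$, and
$$g(t_j)\ge\langle a-a_j,G^{(q)}(t_j)\rangle\ge w^s/2.$$
The value $g(t_j)$ is at most the integral of $ng+|g'|$ over $[t_j,t_j+1/n]$. By the $L^1$ Bernstein inequality, $\sum_j g(t_j)\le Cn\int_{-3/4}^{3/4}g$.

Fix a smooth cutoff $0\le\omega\le1$, supported in $(-1,1)$ and equal to $1$ on $[-3/4,3/4]$. Integrating by parts,
$$\frac{c_1w^s}{nL}\le\int\omega g\le\int\omega\langle a,Y\rangle+C\eta\le \frac{C_1\theta w^s}{nL}+C\eta,$$
where $c_1$ and $C_1$ are absolute. For $\theta\le c_1/(2C_1)$ this gives $\eta\gtrsim n^{-s-1}/L$. □

**Example 1.** (Power cones.) For an integer $p\ge2$ let
$$K_p=\{z\in\mathbb R^3: z_1,z_3\ge0,\ |z_2|\le z_1^{1-1/p}z_3^{1/p}\}.$$
Let $s>2$, $\Lambda=(L/w)^{s-2}$ and $\kappa=(s-2)(1-1/p)$. The curve
$$Y=w^s\bigl(\Lambda(1+v),\ \Lambda^{1-1/p},\ b\bigr)$$
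lies in $K_p$, and it is bounded in $C^s$ by (2). Take $a=(0,0,1)$ and $a_j=((p-1)/\Lambda,\,-p\Lambda^{1/p-1},\,1)$. The inequality of arithmetic and geometric means shows that $a_j\in K_p^*$, and $\langle a_j,Y(t_j)\rangle=0$.

Lemma 2 applies with $\nu\asymp(nL)^{-\kappa}$. Choosing $nL=n^{\min\{1,\,q/(1+\kappa)\}}$ gives
$$E_n(K_p)\gtrsim\begin{cases}n^{-s-q+\kappa},&1+\kappa\le q,\\ n^{-s-q/(1+\kappa)},&1+\kappa\ge q.\end{cases}\tag{3}$$

The cone $K_2$ is the cone of $2\times2$ positive semidefinite matrices. The Jordan algebra of any non-polyhedral symmetric cone $K$ contains the real symmetric $2\times 2$ matrices as a subalgebra. Since $K$ is self-dual, the same curve and functionals work in $K$. Thus (3) with $p=2$ proves the lower bound of Theorem 1 for $s>2$, and (1) proves it for $s\le2$.

### 2.2 Reduction to a local problem

This subsection applies to every proper cone. A *test function* is a smooth $2\pi$-periodic vector function $\sigma$ with $|\sigma|\le1$ and $\int|\sigma^{(q)}|\le1$, the integral being over a period. For periodic $W$ put
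$$\|W\|_*=\sup_\sigma\int\langle\sigma,W\rangle .$$

**Lemma 3.** *Suppose that for every periodic $K$-valued $Y$ with $\|Y\|_{C^s}\le1$ there is a $K$-valued trigonometric polynomial $\tilde Y$ of degree at most $n$ with $\|Y-\tilde Y\|_*\le\eta$. Then $E_{n+q}(K)\lesssim\eta$.*

*Proof.* Apply the hypothesis to a constant multiple of $Y(x)=F^{(q)}(\cos x)$. After taking the even part, we may write $\tilde Y(x)=G^{(q)}(\cos x)$, where the derivatives of $F-G$ of order less than $q$ vanish at $-1$. For $0\le y\le\pi$,
$$(F-G)(\cos y)=\int_y^\pi(\cos y-\cos x)^{q-1}\sin x\ (Y-\tilde Y)(x)\,dx .$$
The weight, extended by zero, is bounded, and its $q$-th derivative is a measure of bounded mass. Mollifying it gives $|F-G|\lesssim\eta$. □

Fix such a periodic $Y$ and a small $\delta>0$. Put
$$h=n^{-1/(1+\delta)},\qquad \varepsilon=h^s,\qquad m=\lceil r/\delta\rceil .$$
Let $k$ be a smooth even probability density supported in a small interval $[-c,c]\subset[-1/4,1/4]$. Let $\mathcal A$ be the set of $K$-valued functions supported in $[-1,1]$ whose $C^m$ norm is at most a sufficiently large constant. This set is compact in the uniform norm. For a test function $\sigma$ define the *local cost*
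$$J(u)=\min_{\Psi\in\mathcal A}\int\bigl\langle\sigma(u+ht),\ \Psi(t)-k(t)Y(u+ht)\bigr\rangle\,dt .$$
We always have $J(u)\lesssim\varepsilon$. Indeed, take $\Psi(t)=k(t)(Q(u+ht)+C\varepsilon e)$, where $Q$ is the Taylor polynomial of $Y$ at $u$.

**Lemma 4.** *If $\int J(u)\,du\le\eta$ for every test function, then some $K$-valued trigonometric polynomial $\tilde Y$ of degree at most $n$ satisfies $\|Y-\tilde Y\|_*\le\eta+Ch^r$.*

*Proof.* Given $\sigma$, choose minimizers $\Psi_u$ measurably and periodically in $u$, and set
$$\psi(x)=h^{-1}\int_{\mathbb R}\Psi_u\bigl((x-u)/h\bigr)\,du .$$
This function is bounded and $K$-valued. It satisfies $|\psi^{(m)}|\lesssim h^{-m}$ and $\int\langle\sigma,\psi-Y\rangle=\int J$.

By Jackson's theorem, $\psi$ is within $C(nh)^{-m}\le Ch^r$ of a trigonometric polynomial of degree $n$. Adding $Ch^re$ makes that polynomial $K$-valued. So for each $\sigma$, a fixed compact convex set of $K$-valued trigonometric polynomials contains some $\tilde Y$ with $\int\langle\sigma,\tilde Y-Y\rangle\le\eta+Ch^r$. By the minimax theorem, one $\tilde Y$ serves for all $\sigma$. □

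We shall estimate $\int J$ with the following *subdivision*. Suppose that every interval $I$ is assigned a set $T_I$ of $O(1)$ exceptional points. Let $h\le L\le1$ and $M=\lceil h^{-\delta}\rceil$, and begin by dividing the period into $\lceil2\pi/L\rceil$ equal intervals.

An interval $I$ of length $\ell\ge h^{1-2\delta}$ is cut into $M$ pieces of length $\ell'=\ell/M$. The $O(1)$ pieces within distance $3\ell'$ of $T_I$ are treated again in the same way. The other pieces form a set $G_I$ with $O(1)$ components.

The process has $O(1/\delta)$ levels, and always $\ell'\gtrsim h^{1-\delta}$. Every point lies in $O(1)$ of the concentric triples $3I$. The points that belong to no $G_I$ fill $O(1/L)$ intervals shorter than $h^{1-2\delta}$. Therefore
$$\int J\le\sum_I\int_{G_I}J+Ch^{s+1-2\delta}/L.\tag{4}$$

### 2.3 The upper bound

Let $K$ be symmetric. We may treat its irreducible factors separately. Let $e$ be the unit, use the trace inner product, and write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues. We need two standard facts.

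First, by the min-max theorem [10], for $x\in K$ the number $\lambda_j(x)$ is the least $\lambda\ge0$ such that $x\preccurlyeq\lambda e+z$ for some $z\in K$ of rank less than $j$. Hence eigenvalues are monotone. Also, a bounded automorphism of $K$ with bounded inverse changes them by bounded factors.

Second, Gaussian elimination is available [7, Chapters IV and VI]. Fix a Jordan frame $c_1,c_2,\dots$. An element $x$ has real diagonal entries $x_{ii}$ and off-diagonal Peirce components $x_{ij}$, and $|x_{ij}|^2\le2x_{ii}x_{jj}$ if $x\in K$. If $d=x_{ii}>0$ and $y=\sum_{j\ne i}x_{ij}$, put
$$R(d,y)=dc_i+y+(e-c_i)\circ y^2/d,\qquad S(x)=x-R(d,y).$$
Then $R(d,y)\in K$, and its diagonal entries are $d$ and $|x_{ij}|^2/(2d)$. The Schur complement $S(x)$ lies in the subalgebra annihilated by $c_i$, and it belongs to $K$ if $x$ does. Finally,
$$x=\Phi(y/d)\bigl(dc_i+S(x)\bigr),$$
where the Frobenius transformation $\Phi(z)$ is an automorphism of $K$, polynomial in $z$, with inverse $\Phi(-z)$.

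Where $d\gtrsim|x|$, the maps $R$ and $S$ have bounded derivatives, and $\lambda_j(S(x))\asymp\lambda_{j+1}(x)$ for $x\in K$.

Call $u$ *$B$-regular* if each function $\lambda_j(Y)+B$ varies by at most a factor $C_0$ on $[u-h,u+h]$. Here $C_0$ is the constant, depending only on $K$ and $s$, that the proof of Lemma 6 provides.

**Lemma 5.** *If $u$ is $B$-regular and $\varepsilon\le B\lesssim1$, then*
$$J(u)\lesssim\sqrt{B\varepsilon}\ h^{q-1}\int_{u-h}^{u+h}|\sigma^{(q)}| .$$

*Proof.* Enlarging $B$ by a constant factor preserves regularity, so we may assume that $\varepsilon/B$ is as small as needed. Put $A=\sqrt{B\varepsilon}$, and write $Y(t)$ for $Y(u+ht)$. Let $\sigma_0$ be the Taylor polynomial of degree $q-1$ of $\sigma(u+ht)$. By Taylor's formula it suffices to find $\Psi\in\mathcal A$ with
$$|\Psi-kY|\lesssim A,\qquad\int\langle\sigma_0,\Psi-kY\rangle\le0.\tag{5}$$

Let $\beta\ge0$ be minimal such that $\sigma_+=\sigma_0+\beta e$ lies in $K$ at $t=\pm1/2$. We shall construct a $K$-valued $\psi$ on $[-c,c]$, with bounded derivatives, such that
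$$|\psi-Y|\lesssim A,\qquad \int k\langle\sigma_+,\psi-Y\rangle\le0.\tag{6}$$
Then $\int k\langle\sigma_0,\psi-Y\rangle\le CA\beta$. If $\beta=0$, take $\Psi=k\psi$. Otherwise $\langle\sigma_0(t_0),z\rangle=-\beta$ for some $t_0=\pm1/2$ and some primitive idempotent $z$. In that case $\Psi=k\psi+CA\,k(\cdot-t_0)z$ satisfies (5).

*Elimination along a curve.* Call a function on an interval of length $\asymp1$ *tame* if it is a quotient of polynomials of bounded degree whose denominator is $\asymp1$. The derivatives of a tame function are bounded by constant multiples of its maximum. That maximum is comparable to its $L^1(k)$ and $L^2(k)$ norms.

Let $X$ be a tame $K$-valued curve with $\lambda_j(X(t))+B'\asymp\lambda_j(X(0))+B'$ for all $j$, where $B'\ge0$. If $|X(0)|>B'$, choose the largest diagonal entry of $X(0)$ as pivot. On an interval shorter by a constant factor, the pivot and $|X(t)|$ are both $\asymp|X(0)|$. There $S(X)$ is tame and satisfies the same hypothesis in a smaller algebra. Repeat until the remainder has norm at most $B'$ at $0$, and hence $O(B')$ throughout. We take $c$ so small that $[-c,c]$ lies in all the intervals obtained below.

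*Diagonalizing $\sigma_+$.* For $|t|\le1/4$ we have $\frac12\sigma_+(0)\preccurlyeq\sigma_+(t)\preccurlyeq\frac32\sigma_+(0)$. Elimination with $B'=0$ gives
$$\sigma_+(t)=T(t)\sum_id_i(t)c_i .$$
Here $T$ and $T^{-1}$ are bounded tame families of automorphisms, and $d_i(t)\asymp d_i(0)\ge0$. Let $\pi_i$ be the probability measure proportional to $kd_i\,dt$, or to $k\,dt$ if $d_i=0$.

Let $Q$ be the Taylor polynomial of $Y$ plus $C\varepsilon e$, so that $Q$ is $K$-valued and $|Q-Y|\lesssim\varepsilon$. Replace $Y,Q$ by $T^*Y,T^*Q$. This preserves these two properties, the tameness of $Q$, and regularity up to constants. It now suffices to find a tame $K$-valued $\psi$ with
$$|\psi-Y|\lesssim A,\qquad\int\psi_{ii}\,d\pi_i\le\int Y_{ii}\,d\pi_i\quad\text{for all }i,\tag{7}$$
because $(T^*)^{-1}\psi$ then satisfies (6).

*Shrinking.* Perform elimination on $Q$ with $B'=B$, and on $Y$ with the same pivot positions. The pivots of $Q$ are $\gtrsim B$, which is much larger than $\varepsilon$. We obtain decompositions into $K$-valued terms,
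$$Q=\sum_lR_l+S,\qquad Y=\sum_l\tilde R_l+\tilde S,$$
in which corresponding terms differ by $O(\varepsilon)$. The terms of $Q$ are tame, and $|S|\lesssim B$. We arrange (7) for each pair of terms.

Consider a pair $R(d,y)$, $R(\tilde d,\tilde y)$, with pivot position $i$. Choose $d'=d-C\varepsilon\le\tilde d$. For each Peirce component $y_j$ of $y$, let $\alpha_j\in[0,1]$ be maximal with
$$\alpha_j\bigl\|y_j/\sqrt{d'}\bigr\|_{L^2(\pi_j)}\le\bigl\|\tilde y_j/\sqrt{\tilde d}\bigr\|_{L^2(\pi_j)}.$$
Since $|y|\lesssim d\asymp d(0)$, the two norms differ by $O(\varepsilon/\sqrt{d(0)})$. By tameness, $(1-\alpha_j)|y_j|\lesssim\varepsilon$. Thus $R(d',\sum_j\alpha_jy_j)$ is within $O(\varepsilon)$ of $R(\tilde d,\tilde y)$ and satisfies the required diagonal inequalities.

For the pair $S,\tilde S$, let $\alpha_i\in[0,1]$ be maximal with $\alpha_i^2\int S_{ii}\,d\pi_i\le\int\tilde S_{ii}\,d\pi_i$. By tameness, $(1-\alpha_i)\sqrt{S_{ii}}\lesssim\sqrt\varepsilon$. The curve with entries $\alpha_i\alpha_jS_{ij}$ is $K$-valued, being the image of $S$ under the quadratic representation of $\sum\alpha_ic_i$. It satisfies the diagonal inequalities, and
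$$(1-\alpha_i\alpha_j)|S_{ij}|\le(2-\alpha_i-\alpha_j)\sqrt{2S_{ii}S_{jj}}\lesssim A .$$
The sum of the modified terms satisfies (7). □

**Lemma 6.** *(a) Every point is $h^{\min\{s,2\}}$-regular.*

*(b) Let $s\ge2$, let $I$ have length $\ell\le1$, and let $3h\le\ell'\le\ell$. There is a set $T_I$ of $O(1)$ points such that every $u\in I$ at distance at least $2\ell'$ from $T_I$ is $\ell^s(h/\ell')^2$-regular.*

*Proof.* (a) Since $Y(t-x)\in K$, the bound on second differences gives
$$Y(t+x)\preccurlyeq2Y(t)+C|x|^{\min\{s,2\}}e.$$
The claim follows from the monotonicity of eigenvalues.

(b) Put $\tau=\ell^s$ and $B=\tau(h/\ell')^2$. Let $Q$ be the Taylor polynomial of $Y$ at the center of $I$ plus a large multiple of $\tau e$. On $3I$ the difference $\Delta=Q-Y$ satisfies
$$\tau e\preccurlyeq\Delta\preccurlyeq C\tau e,\qquad |\Delta^{(i)}|\lesssim\tau\ell^{-i}\quad(i\le2).$$
The elementary symmetric functions $p_j$ of the eigenvalues of $Q$ are nonzero polynomials of bounded degree. Let $T_I$ consist of the real parts of their zeros.

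On $[u-\ell',u+\ell']$ each $p_j$ varies by a bounded factor. With $p_0=1$ we have $\lambda_j(Q)\asymp p_j/p_{j-1}$, so on this interval
$$\lambda_j(Y(t))+\tau\asymp\lambda_j(Y(u))+\tau.\tag{8}$$
On the same interval $|Q^{-1}|\lesssim\tau^{-1}$, and $Q^{-1}$ is a polynomial divided by $\det Q$. Markov's inequality gives $|(Q^{-1})^{(i)}|\lesssim\tau^{-1}\ell'^{-i}$ for $i\le 2$.

To control the small eigenvalues we use the parallel sum [1] of $Y$ and $\Delta$,
$$Z=\Delta-P(\Delta)Q^{-1},$$
where $P$ is the quadratic representation. By Hua's identity, $Z=(Y^{-1}+\Delta^{-1})^{-1}$ when $Y$ is invertible. Inversion reverses the order. Hence, by continuity also for singular $Y$,
$$Z\in K,\qquad\lambda_j(Z)\asymp\min\{\lambda_j(Y),\tau\}.$$

We have $|Z''|\lesssim\tau/\ell'^2$. The argument of (a), applied to $Z$, shows that $\min\{\lambda_j(Y),\tau\}+B$ varies by a bounded factor on $[u-h,u+h]$. If $\lambda_j(Y)\le\tau$ at some point of this interval, then $\lambda_j(Y)\lesssim\tau$ throughout by (8), and the claim follows. Otherwise (8) alone proves it. □

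*Proof of the upper bound in Theorem 1.* Lemmas 5 and 6(a) give
$$\int J\lesssim h^{q+s/2+\min\{s,2\}/2},$$
which equals $h^{s+\gamma}$ when $s\le2q$.

For $s\ge2q$, use the subdivision with the sets $T_I$ of Lemma 6(b). Every point of every $G_I$ is $B$-regular with $B\asymp L^{s-2}h^{2-2\delta}$. By (4) and Lemma 5,
$$\int J\lesssim h^{q+1+s/2-\delta}L^{s/2-1}+h^{s+1-2\delta}/L .$$
For $L=h^{1-2q/s}$ this is $O(h^{s+2q/s-2\delta})$. Lemmas 3 and 4 finish the proof, since $\delta$ is arbitrary. □

## 3 Extension to Semialgebraic Cones

The SOS cone of a general algebra need not have a spectral theory, but it is semialgebraic by [17, Theorem 1]. This is already enough to improve on Shisha's bound.

**Theorem 7.** *Let $K$ be a proper semialgebraic cone and let $s\ge1$. Then for every $\delta>0$,*
$$E_n(K)\lesssim n^{-s-q/(s+1)+\delta}.$$

The proof uses the following lemma. At most times, *every* point of a moving semialgebraic set can be continued smoothly, up to a small error.

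**Lemma 8.** *Let $(X_t)$ be a semialgebraic family, of bounded complexity, of subsets of a ball $\{|x|\le3\}$, with $t$ in an interval. Let $\ell'>0$. There is a set $T$ of $O(1)$ points, including the endpoints, with the following property. If $\operatorname{dist}(u,T)>2\ell'$ and $x\in X_u$, then some polynomial $p$ of degree less than $m$ satisfies $p(u)=x$ and*
$$|p^{(i)}(u)|\le C\ell'^{-i}\quad(i<m),\qquad \operatorname{dist}(p(t),X_t)\le C\left|\frac{t-u}{\ell'}\right|^m\quad(|t-u|\le\ell').$$

*Proof.* Suppose that $|f|\le3$ on $[u-2\ell',u+2\ell']$ and that $f^{(m+1)}$ does not change sign there. Finite differences show that $|f^{(m)}|\lesssim\ell'^{-m}$ at some point of each outer quarter. By monotonicity the same bound holds on the middle half. Interpolation then bounds the lower derivatives. These estimates determine $C$, in terms of $m$ and the dimension only.

With this $C$, the pairs $(u,x)$, $x\in X_u$, for which no $p$ exists form a semialgebraic set of bounded complexity. Choose a semialgebraic section $x(u)$ over its projection $U$.

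By semialgebraic choice and cell decomposition with parameters [6], there is a set $T$ of boundedly many points such that each complementary interval is of one of two kinds. Either it misses $U$, or on it $x$ is $C^{m+1}$ and no component of $x^{(m+1)}$ changes sign. In the second case, if $\operatorname{dist}(u,T)>2\ell'$, the Taylor polynomial of $x$ at $u$ of degree $m-1$ is an admissible $p$. This contradicts the choice of $x(u)$. □

*Proof of Theorem 7.* Fix a test function $\sigma$ and an interval $I$ of the subdivision, of length $\ell$. Let $Q$ be the Taylor polynomial of $Y$ at the center of $I$, and choose $\tau=C\ell^s$ so that $|Y-Q|\le\tau$ on $3I$. The sets
$$K_t=\{z:|z|\le1,\ Q(t)+\tau z\in K\},\qquad t\in3I,$$
are compact and nonempty. Put
$$V=\ell+\int_{3I}|\sigma^{(q)}|,\qquad\beta=\ell^{q-1}V.$$
Write $\sigma=\sigma_0+\sigma_1$, where $\sigma_0$ is the Taylor polynomial of degree $q-1$. Then $|\sigma_1|\le 2\beta$ on $3I$, and $|\sigma_1'|\le\beta/\ell$ if $q=2$.

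The term $\sigma_0$ may be much larger than $\beta$, so we absorb it into an extra coordinate. Let $\mu_0(t)=\min_{z\in K_t}\langle\sigma_0(t),z\rangle$, and define
$$X_t=\{(z,y):z\in K_t,\ \ 2\beta y=\langle\sigma_0(t),z\rangle-\mu_0(t),\ \ y\le2\},$$
$$\xi=(\sigma_1,2\beta),\qquad\mu(t)=\min_{x\in X_t}\langle\xi(t),x\rangle .$$
For $x=(z,y)\in X_t$ we have $\langle\sigma,z\rangle=\mu_0+\langle\xi,x\rangle$. Any minimizer of $\langle\sigma,z\rangle$ on $K_t$ has $y\le2$. Consequently
$$\langle\sigma,Y\rangle\ge\langle\sigma,Q\rangle+\tau(\mu_0+\mu).\tag{9}$$
The family $(X_t)$ has bounded complexity and lies in the ball of radius 3. Let $T_I$ be the set given by Lemma 8.

For $u\in G_I$, let $p=(z,y)$ be the polynomial of Lemma 8 through a point where $\mu(u)$ is attained. On $[u-h,u+h]$ it is within $C(h/\ell')^m\lesssim h^r$ of $X_t$. Hence
$$\Psi(t)=k(t)\,(Q+\tau z+Ch^re)(u+ht)$$
belongs to $\mathcal A$. Put $\varphi_u=\langle\xi,p\rangle$ and $k_h=h^{-1}k(\cdot/h)$. Since $\varphi_u(u)=\mu(u)$, inequality (9) gives
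$$J(u)\le\tau\,(k_h*\varphi_u-\varphi_u)(u)+\tau\,(\mu-k_h*\mu)(u)+Ch^r.\tag{10}$$

As $k$ is even and $q\le2$, the first difference in (10) is $O\bigl(h^{q-1}\int_{u-h}^{u+h}|\varphi_u^{(q)}|\bigr)$. Moreover $|\varphi_u^{(q)}|\lesssim|\sigma^{(q)}|+\beta\ell'^{-q}$. The integral of this difference over $G_I$ is therefore $O(h^{q-2\delta}V)$.

The integral of the second difference over a component of $G_I$ reduces to two boundary terms. At an endpoint $u_0$, the term is the integral of $\mu$ against a bounded function that is supported in $[u_0-h,u_0+h]$ and is odd about $u_0$.

If $q=1$, this term is $O(h\beta)=O(hV)$. If $q=2$, apply Lemma 8 to minimizers at $u_0$ and at $t$. This gives $|\mu(t)-\mu(u_0)|\lesssim\beta h/\ell'$ for $|t-u_0|\le h$, so the term is $O(h^{2-\delta}V)$.

Now $G_I$ has $O(1)$ components, $\tau\lesssim L^s$, and the numbers $V$ have bounded sum over all $I$. By (4),
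$$\int J\lesssim h^{q-2\delta}L^s+h^{s+1-2\delta}/L+h^r .$$
Take $L=h^{1-q/(s+1)}$ and apply Lemmas 3 and 4. □

The next two examples show that the exponent is nearly optimal and that some hypothesis on $K$ is needed.

**Example 2.** Let $s>q+1$. The power cones $K_p$ are semialgebraic, and $q/(1+\kappa)\to q/(s-1)$ in (3) as $p\to\infty$. So in Theorem 7 the number $q/(s+1)$ cannot be replaced by anything larger than $q/(s-1)$. For large $s$, the worst semialgebraic cones gain about half as much over Shisha's exponent as non-polyhedral symmetric cones do.

**Example 3.** Let $s\ge q+2$. We construct a proper cone in $\mathbb R^5$ with $E_n(K)\asymp n^{-s}$.

For $x\in\mathbb R^2$ let $\Pi(x)=(1,x,|x|^2)$, and let $K_0\subset\mathbb R^4$ be the closed convex cone generated by these vectors. Use the notation of Section 2.1 with $n=2^i$ and $L=1/n$, and write $w_i=\theta2^{-i}$. Let $D_{ij}$ be the linear functional with $D_{ij}(\Pi(x))=|x-(t_j,1/i)|^2$. Let $K$ consist of the pairs $(z,y)\in K_0\times\mathbb R_+$ such that
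$$a_{ij}(z,y):=y+w_i^{s-2}D_{ij}(z)-w_i^sz_1\ge0\qquad\text{for all }i\ge1\text{ and all }j.$$
This cone is proper, as it contains every $(z,y)$ with $z\in K_0$ and $y\ge z_1$.

The curve $Y(t)=(\Pi(t,1/i),\,2w_i^sb(t))$ lies in $K$. The constraints of level $i$ hold because $2b\ge1$ when $|t-t_j|\le w_i$. Those of level $i'\ne i$ hold because $|1/i-1/i'|\ge w_{i'}$.

Apply Lemma 2 with $a(z,y)=y$, the functionals $a_{ij}$, and $\nu\asymp n^{2-s}$. It gives $E_n(K)\gtrsim\min\{n^{-q-2},n^{-s}\}=n^{-s}$ for $n=2^i$. The bound extends to all $n$ by monotonicity, and (1) gives the matching upper bound.

## 4 A Characterization of Polyhedral Cones

**Theorem 9.** *Let $K$ be a proper cone. If $K$ is polyhedral, then $E_n(K)\asymp n^{-r}$ for all $s>0$. If $K$ is not polyhedral and $s>2$, then $n^rE_n(K)\to\infty$.*

*Proof.* Suppose first that $K$ is not polyhedral. Then the compact set $D=\{f\in K^*:\langle f,e\rangle=1\}$ is not a polytope. As in the proof of Straszewicz's theorem [18, Theorem 18.6], consider the points of $D$ that are farthest from some point of the space. Letting that point recede in any direction shows that their closed convex hull is $D$. So there are infinitely many of them.

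If $a$ is farthest from $o$, then $|f-a|^2\le2\langle f-a,o-a\rangle$ on $D$. The right-hand side is affine in $f$, so there is a vector $x_a$ with
$$\langle a,x_a\rangle=0,\qquad\langle f,x_a\rangle\ge|f-a|^2\quad(f\in D).$$

Given a small $\nu$, choose two such points with $0<|a-a'|\le\nu$, and put $x=x_{a'}/\langle a,x_{a'}\rangle-e$. Then $\langle a,x\rangle=0$ and $\langle a',x\rangle=-1$. On $D$ we have $\langle f,x\rangle\ge-\min\{1,|x||f-a|\}$, and hence for every $v>0$,
$$\langle f,\ x+v|x|^2x_a\rangle\ge-\min\{1,1/(4v)\}\ge-2/(1+v).$$
Thus, in the notation of Section 2.1, the curve $Y=w^s(x+v|x|^2x_a+2be)$ lies in $K$.

Take $L=n^{-1/2}$. By (2), the $C^s$ norm of $Y$ is bounded independently of $\nu$ once $n$ is large. Lemma 2 with $a_j=a'$ gives $\liminf n^rE_n(K)\gtrsim1/\nu$, and $\nu$ is arbitrary.

Now let $K=\{x:a_i(x)\ge0,\ i=1,\dots,N\}$, and let $Y$ be as in Lemma 3. We shall find a $K$-valued trigonometric polynomial $\tilde Y$ of degree $O(n)$ with
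$$|Y-\tilde Y|\lesssim n^{-s},\qquad\|Y-\tilde Y\|_*\lesssim n^{-r}.\tag{11}$$
Together with (1) and Lemma 3, this proves the theorem.

In this proof $h=2\pi/n$. Let $k\ge0$ be an even Schwartz function with integral $1$, positive on $[-1,1]$, with spectrum in $[-1,1]$. By Poisson's formula, $\sum_jk(t-j)=1$.

Fix $j$ and put $y(t)=h^{-s}Y(jh+ht)$. Its Taylor polynomial $Q$ at $0$ satisfies $|y-Q|\lesssim\rho$, where $\rho(t)=(1+t^2)^{\lceil s\rceil}$.

Let $H$ be a large constant. By the pigeonhole principle there is $\Lambda\in[1,H^{N}]$ such that each polynomial $a_i(Q)$ has coefficient norm either at most $\Lambda$ or at least $H\Lambda$. Call $i$ *small* or *large* accordingly. Avoiding the zeros of the large polynomials, we find an interval $I_0\subset[-1,1]$ of length $\asymp1$ on which
$$a_i(y)\gtrsim H\Lambda\quad\text{for all large }i.\tag{12}$$
Until $H$ is fixed, all constants are independent of it.

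By Hoffman's error bound [11], for $t\in I_0$ the point $y(t)$ is within $O(\Lambda)$ of the face of $K$ on which the small $a_i$ vanish. If $H$ is large, this face therefore contains a point at which every large $a_i$ is positive.

Let $Q_0$ be the orthogonal projection of $Q$ onto the common kernel of the small $a_i$. Then $|y-Q_0|\lesssim\Lambda\rho$. Since $K$ has finitely many faces, our face contains a vector $f$ with
$$|f|\lesssim\Lambda,\qquad|a_i(y-Q_0)|\le\rho\,a_i(f)\quad\text{for all large }i.$$
In particular, $z=y-Q_0+\rho f$ is $K$-valued.

We next need a function $g$ with bounded spectrum such that
$$\int g=\int tg=0,\qquad|g|\lesssim(1+t^2)^{-2},\qquad g\ge k\rho\ \text{ outside }I_0 .$$
Start from $k\rho+k*(1+t^2)^{-2}$. Subtract bounded multiples of $\Omega k(\Omega(t-t'))$, for the two points $t'$ that trisect $I_0$, so as to cancel both moments. For a large constant $\Omega$, the subtracted terms are dominated by $k*(1+t^2)^{-2}$ outside $I_0$.

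Define
$$\Psi_j=k*(kz)+k\,(Q_0-\rho f)+2gf .$$
The first term is $K$-valued. The small $a_i$ vanish on the sum of the other two terms. A large $a_i$ takes on that sum a value of at least
$$k\,a_i(y)+2(g-k\rho)\,a_i(f).$$
This is nonnegative outside $I_0$. By (12) it is also nonnegative on $I_0$, once $H$ is fixed large enough. So $\Psi_j$ is $K$-valued, and its spectrum lies in $[-\Omega,\Omega]$.

The difference $\Psi_j-ky=k*(kz)-kz+2gf$ is $O((1+t^2)^{-2})$, and its moments of order $0$ and $1$ vanish. It therefore has a $q$-fold primitive that is $O((1+t^2)^{-1})$. Make all choices $n$-periodic in $j$, and put
$$\tilde Y(x)=h^s\sum_j\Psi_j(x/h-j).$$
This is a $K$-valued trigonometric polynomial of degree $O(n)$. We have $|\tilde Y-Y|\lesssim h^s$, and $\tilde Y-Y=U^{(q)}$ for a periodic $U$ with $|U|\lesssim h^r$. This proves (11). □

The scalar case of (11) also handles the constraint that [17] uses to bound curvature.

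**Example 4.** (A constant norm bound.) Let $s\ge2$ and $F^{(q)}\in C^s$, with $\|F^{(q)}\|_2\le1$ on $[-1,1]$. Then there are polynomials $G$ of degree at most $n$ with $\|G^{(q)}\|_2\le1$ on $[-1,1]$ and $|F-G|=O(n^{-r})$.

As in Lemma 3, it suffices to treat a periodic $Y$ with $|Y|\le1$. Its de la Vallée Poussin mean $Y_0$ is bounded in $C^2$ and satisfies both estimates in (11). Let $\tilde\varphi\ge0$ approximate $\varphi=1-|Y|^2$ as in (11), and put
$$g=1-|Y_0|^2-\tilde\varphi=\varphi-\tilde\varphi+\langle Y-Y_0,Y+Y_0\rangle,\qquad\tilde Y=(1+g/2)Y_0 .$$
Multiplication by a $C^2$ function is bounded in $\|\cdot\|_*$, so $\|Y-\tilde Y\|_*=O(n^{-r})$. The degree of $\tilde Y$ is $O(n)$. Since $g=O(n^{-s})$,
$$|\tilde Y|^2\le(1+g/2)^2(1-g)=1-\tfrac34g^2-\tfrac14g^3\le1 .$$

Thus for $s>2$ the constraint $\|x''\|_2\le C$ keeps the Jackson order, while by Theorem 1 the constraint $\|x''\|_2\le z''$ does not.

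## 5 Conclusion

The exponent of constrained approximation is the same for all non-polyhedral symmetric cones, but it is not the same for all semialgebraic cones. Several questions remain open. We do not know whether the factor $n^\delta$ in Theorem 1 can be removed. For $s>q+1$ we have located the worst exponent among semialgebraic cones only between $s+q/(s+1)$ and $s+q/(s-1)$. Finally, the cones of Example 2 are not presented as linear images of semidefinite cones. It would be interesting to decide whether the exponent of Theorem 1 holds for every proper non-polyhedral SOS cone in the sense of [17].
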